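# Lyapunov-Based Designs for Adaptive Monte Carlo Estimation with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantity of interest can often be estimated by several unbiased samplers, each with an unknown variance and a random running time. We study how to divide a budget $B$ among $K$ such samplers, in a linear model that also covers online A-optimal design. The regret is $B^2$ times the excess mean squared error over the best allocation with known statistics. For random costs, the known regret bound has order $\sqrt B$, even when the best sampler is unique. We prove that the optimal regret on generic instances is $(\Gamma+o(1))\log B$, with an explicit constant $\Gamma$ and a lower bound that allows arbitrary estimators. We also give a policy with worst-case regret $O(\sqrt{KB\log B})$. This is optimal up to the logarithm and improves the known $\tilde O(B^{3/4})$ rate for online A-optimal design. Both policies use virtual queues and choose samplers by Lyapunov drift per unit cost.

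## 1 Introduction

Monte Carlo methods are a standard tool for computing expectations in machine learning, statistics and simulation. The same expectation can usually be estimated without bias in many ways. Under a time budget $B$, the mean squared error (MSE) of a sampler is about its variance times its mean running time, divided by $B$ (Glynn and Whitt 1992). Neither factor is known in advance.

For example, a marginal likelihood can be estimated by annealed importance sampling with a short or a long schedule. A long schedule has lower variance but takes more time, and this time is random if the transitions use rejection or slice sampling. Every run spent comparing schedules comes out of the budget for the final estimate.

Neufeld et al. (2014) cast this choice as a bandit problem. They measured regret as $B^2$ times the excess MSE and obtained $O(\log B)$ when all samples cost the same. For random costs their bound has order $\sqrt B$. This leaves open whether random costs make learning harder, and what the optimal regret is when the estimator may also be chosen. We answer both questions, in a model where the unknown quantity may be a vector.

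### 1.1 Main Contributions

- *Exact regret with random costs:* We determine the optimal constant in front of $\log B$ (Theorems 1 and 3). The regret is $O(1)$ on regular instances whose optimal allocation uses every sampler.
- *Lyapunov methodology for estimation:* We treat unbiasedness as a time-average constraint and enforce it with a matrix-valued virtual queue. This gives worst-case regret $O(\sqrt{KB\log B})$ without gap assumptions (Theorem 2).
- *Analysis techniques:* Our bounds concern the actual MSE under adaptive sampling and random stopping. They rest on a bound for queues at the moment the budget runs out, and on a van Trees inequality with data-dependent weights.

### 1.2 Related Work

Neufeld et al. (2014) combine all samples by a plain average. For equal costs they show that the MSE regret equals a bandit regret. Random costs break this identity, because the number of samples becomes random and correlated with their sum. Our analysis computes the effect of this correlation, and our lower bounds do not fix the estimator.

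Adaptive allocation with unknown variances was studied by Antos, Grover and Szepesvári (2010) for several means, and by Carpentier, Munos and Antos (2015) for stratified sampling. Fontaine et al. (2021), building on Berthet and Perchet (2017), studied online A-optimal design in dimension $d$ with unit costs. In our normalization, they obtain polylogarithmic regret for $K=d$. For $K>d$ they leave a gap between $\tilde O(B^{3/4})$ and $\Omega(\sqrt B)$. Their bounds concern the design criterion and allow sub-Gaussian noise. We close this gap, up to a logarithm, for the MSE with bounded outputs and random costs.

The drift-plus-penalty ratio is due to Neely (2013). Cayci, Zheng and Eryilmaz (2022) combined it with optimistic estimates to solve constrained bandit problems with random costs. They controlled the queue through its drift on a concentration event, following Hajek (1982). Their method is our starting point. Their objective is a sum of rewards, whereas ours is the error of an estimator and has no explicit constraint.

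We borrow three further ideas. Deshpande et al. (2018) correct least squares with predictable weights that shrink a bias matrix. Antos, Grover and Szepesvári (2010) and Garivier and Kaufmann (2016) track plug-in allocations. Jin et al. (2021) guess the best arm, estimate it accurately, and then test the other arms against it.

## 2 Budget-Constrained Estimation Problem with Bandit Feedback

There are $K$ samplers, or arms. Arm $k$ has a known vector $a_k\in\mathbb R^d$ with $0<\|a_k\|\le1$, and these vectors span $\mathbb R^d$. Each pull of arm $k$ returns an independent pair $(X,Y)$, a cost and an output, from an unknown law $\nu_k$ on
$$\mathcal Z=[x_0,1]\times[-1,1].$$
The constant $x_0\in(0,1]$ is known. The cost and the output may be dependent. We assume
$$\mathbb E Y=m_k=\langle a_k,\theta\rangle,\qquad v_k=\operatorname{Var}Y>0,$$
for an unknown $\theta\in\mathbb R^d$, and we write $\mu_k=\mathbb EX$. We call $\nu=(\nu_k)_k$ an *instance*.

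The *precision rate* of a law $\rho$ on $\mathcal Z$ is
$$r(\rho)=\frac1{\mathbb E_\rho X\cdot\operatorname{Var}_\rho Y}\in[1,\infty],\qquad r_k=r(\nu_k).$$

**Definition 1 (Causal Policy).** A causal policy knows $B$. It chooses the arm $I_n$ from the history $\mathcal F_{n-1}$, which includes any internal randomness, and observes $(X_n,Y_n)$. With $S_n=\sum_{i\le n}X_i$, it stops at
$$N=\min\{n:S_n>B\}$$
and outputs an arbitrary $\mathcal F_N$-measurable estimate $\hat\theta$.

Let $T_k(n)$ and $B_k(n)$ be the number of pulls of arm $k$ and the budget spent on it in the first $n$ epochs. We omit the argument when $n=N$.

A *design* is a probability vector $p$ of budget shares. Its information matrix and the optimal value are
$$M(p)=\sum_kp_kr_ka_ka_k^\top,\qquad F^*=\min_p\operatorname{tr}M(p)^{-1}.\tag{1}$$

**Definition 2 (Regret).** The regret of a policy on the instance $\nu$ is
$$\mathtt{REG}(B;\nu)=B^2\Big(\mathbb E\|\hat\theta-\theta\|^2-\frac{F^*}B\Big).$$

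If the last sample may not overrun the budget, one can run a policy with budget $B-1$. This does not change our upper bounds.

**Application to Monte Carlo and Experimental Design.** The problem of Neufeld et al. (2014) is the case $d=1$, $a_k=1$, in which $F^*=\min_k\mu_kv_k$. They compare with the best sampler run alone. Under our stopping convention, that comparison changes the regret by $O(1)$ (Proposition 2 with $K=1$). Online A-optimal design is the case $x_0=1$.

## 3 Outline of the Design Methodology and Main Results

**(i) The Static Oracle and the Limits of Learning.** Section 4 shows that no policy beats $F^*/B$ by more than $O(B^{-2})$ on average over a neighborhood of a regular instance. Each pull of an arm outside the optimal design adds a fixed amount to the regret. This yields the lower bounds $\Gamma\log B$ and $\Omega(\sqrt{KB})$.

**(ii) Queueing the Bias.** In Section 5.1, each output receives a weight before it is observed. The variance then adds up over epochs, and a virtual queue records the bias. Optimistic minimization of the drift-plus-penalty ratio gives the policy `LyEst`, with worst-case regret $O(\sqrt{KB\log B})$.

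**(iii) Queueing the Budget.** In Section 5.2, an optimistic test discards the arms that are not needed. Virtual queues then hold the budget owed to the remaining arms. Their final lengths have bounded moments, which permits a second-order expansion of the MSE. The resulting policy `LyTrack` attains the constant $\Gamma$.

## 4 The Static Oracle and the Limits of Learning

The optimal matrix $M^*$ in (1) is unique. Define
$$\Lambda^*=(M^*)^{-1},\qquad g_k=\|\Lambda^*a_k\|^2,\qquad \Delta_k=F^*-r_kg_k.$$
The optimality conditions give $\Delta_k\ge0$ (Lemma 1). Arms in $\mathcal A=\{k:\Delta_k=0\}$ are *active*, and the others are *idle*.

**Definition 3 (Regular and Generic Instances).** A rate vector $r=(r_k)_k$, or an instance with these rates, is *regular* if the optimal design $p^*$ is unique and $p_k^*>0$ for all $k\in\mathcal A$. It is *generic* if, in addition, for each $k$ it remains regular when $r_k$ is replaced by almost any positive number.

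Lebesgue-almost every rate vector is generic (Lemma 1). For $d=1$ and $a_k=1$, both notions mean that the best sampler is unique. For $K=d$, every instance is regular and has no idle arm.

**Definition 4 (Exploration Constant).** For a regular instance and an idle arm $k$, let
$$\mathcal K_k=\inf\big\{\mathrm{KL}(\nu_k\|\rho):\ \rho\text{ a law on }\mathcal Z,\ \mathbb E_\rho Y=m_k,\ r(\rho)g_k\ge F^*\big\}.$$
The exploration constant is
$$\Gamma(\nu)=\sum_{k\notin\mathcal A}\frac{\mu_k\Delta_k}{\mathcal K_k}.$$

Mixing $\nu_k$ with a point mass at $(x_0,m_k)$ shows that $\mathcal K_k<\infty$. Weak compactness and lower semicontinuity of KL show that $\mathcal K_k>0$.

An estimator can be made unusually accurate at one value of $\theta$, so lower bounds must involve a neighborhood. For small $h\in\mathbb R^d$, let $\nu^h$ be the instance with parameter $\theta+h$ obtained by exponentially tilting each $\nu_k$ in the output. Let $\pi_\varepsilon$ be the density proportional to $\prod_i(\varepsilon^2-h_i^2)^4$ on $[-\varepsilon,\varepsilon]^d$.

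**Proposition 1 (Optimality of the Static Oracle).** *Let $\nu$ be regular and $\varepsilon>0$ small. There is a constant $C$ such that, for every policy and every $B$,*
$$\int\mathtt{REG}(B;\nu^h)\,\pi_\varepsilon(h)\,dh\ \ge\ \int\sum_k\mu_k(\nu^h)\Delta_k(\nu^h)\,\mathbb E_{\nu^h}[T_k]\,\pi_\varepsilon(h)\,dh-C.$$

A policy is *consistent* if every regular $\nu$ has an $\varepsilon>0$ such that $\sup_{\|h\|_\infty\le\varepsilon}\mathtt{REG}(B;\nu^h)\le B^{o(1)}$.

**Theorem 1 (Lower Bounds).**

*(a) For every consistent policy and every generic $\nu$,*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{B\to\infty}\ \sup_{\|h\|_\infty\le\varepsilon}\frac{\mathtt{REG}(B;\nu^h)}{\log B}\ \ge\ \Gamma(\nu).\tag{2}$$

*(b) Let $d=1$, $a_k=1$ and $2\le K\le B$. Every policy has regret at least $c\sqrt{KB}-C$ on some instance with all $v_k\ge1/4$. Here $c,C>0$ are absolute constants.*

Both results are proved in Appendix B.

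## 5 Algorithm Design Based on Lyapunov Drift per Unit Cost

Let $\hat\mu_k$ and $\hat v_k$ be the current empirical mean cost and empirical output variance of arm $k$, both with divisor $T_k(n)$. Matrix norms are Frobenius norms unless marked otherwise.

### 5.1 Worst-Case Policy `LyEst` Design

Consider the estimate $B^{-1}\sum_nz_nY_n$, where $z_n\in\mathbb R^d$ is chosen before epoch $n$. Its noise is a martingale with second moment $B^{-2}\,\mathbb E\sum_nv_{I_n}\|z_n\|^2$. Its remaining error vanishes if $\sum_nz_na_{I_n}^\top=BI_d$. We record the deviation from this constraint in the virtual queue
$$Q_n=Q_{n-1}+X_nI_d-z_na_{I_n}^\top,\qquad Q_0=0.\tag{3}$$

**Definition 5 (Drift-plus-Penalty Ratio).** For the Lyapunov function $\|Q\|^2$ and a parameter $V>0$, let
$$\Psi(k,z;Q)=\frac{Vv_k\|z\|^2+2\langle Q,\ \mu_kI_d-za_k^\top\rangle}{\mu_k}.$$

The minimum over $z$ is attained at $z=Qa_k/(Vv_k)$ and equals $2\operatorname{tr}Q-r_k\|Qa_k\|^2/V$. We replace the unknown moments by the lower confidence bounds
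$$\underline\mu_k=\max\{x_0,\hat\mu_k-\mathtt{rad}_k\},\qquad \underline v_k=\max\{v_0,\hat v_k-\mathtt{rad}_k\}.$$
Here $\mathtt{rad}_k=8\sqrt{\log B/T_k(n-1)}$, and $v_0$ is a known lower bound on the variances. An arm that has not been pulled has $\underline\mu_k=x_0$ and $\underline v_k=v_0$.

> **Algorithm 1: `LyEst`**
>
> 1. Set $V=\sqrt B$ and $Q_0=0$.
> 2. For $n=1,2,\dots$, while $S_{n-1}\le B$:
>    - Choose $I_n\in\arg\max_k\|Q_{n-1}a_k\|^2/(\underline\mu_k\underline v_k)$.
>    - Set $z_n=Q_{n-1}a_{I_n}/(V\underline v_{I_n})$.
>    - Observe $(X_n,Y_n)$ and update $Q_n$ by (3).
> 3. Compute the ordinary least squares estimate $\tilde\theta$ and output
> $$\hat\theta=\tilde\theta+\frac1B\sum_{n\le N}z_n\big(Y_n-\langle a_{I_n},\tilde\theta\rangle\big).$$

*Intuition:* The queue grows in directions that have received too little weight. The policy serves these directions with the arm that promises the most precision per unit cost.

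**Theorem 2 (Performance Bound for `LyEst`).** *Suppose that $v_k\ge v_0>0$ for all $k$, and that $\max_k\langle a_k,u\rangle^2\ge\gamma>0$ for all unit vectors $u$. There are constants $C,B_0$, depending only on $d,\gamma,x_0,v_0$, such that for $B\ge\max\{K,B_0\}$,*
$$\mathtt{REG}(B;\nu)\le C\sqrt{KB\log B}.$$

The proof is in Appendix C. It does not use regularity.

### 5.2 Instance-Optimal Policy `LyTrack` Design

*Strategy:* To attain $\Gamma$, each idle arm must be discarded after about $\log B/\mathcal K_k$ pulls, and all other losses must be $o(\log B)$. We therefore use optimism only to discard arms, and we fix the weights after seeing all the data.

Set
$$\ell=\log B,\qquad n_1=\lceil\ell^{1/2}\rceil,\qquad n_2=\lceil\ell^{3/2}\rceil,\qquad n_3=\lceil B/\ell\rceil.$$
We take $B$ large enough that $\ell\ge1$, $n_2\le n_3$ and $Kn_3<B/2$. For this policy, $\hat v_k$ is replaced by $\max\{\hat v_k,1/\ell\}$, so $v_0$ is not needed. Put $\hat r_k=1/(\hat\mu_k\hat v_k)$. A *plug-in design* on a set of arms is a solution of (1) on that set with $\hat r$ in place of $r$.

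For testing, round samples to a grid $\mathcal G\subset\mathcal Z$ with mesh at most $\ell^{-1/4}$ and $O(\ell^{1/2})$ points. Let $\hat\nu_{k,n}$ be the empirical law of the first $n$ rounded samples of arm $k$.

**Definition 6 (Optimistic Precision Rate).** Given a preliminary estimate $\tilde\theta$, let
$$\bar r_{k,n}=\sup\Big\{r(\rho):\ \rho\text{ a law on }\mathcal G,\ \ n\,\mathrm{KL}(\hat\nu_{k,n}\|\rho)\le\ell+\ell^{2/3},\ \ |\mathbb E_\rho Y-\langle a_k,\tilde\theta\rangle|\le\ell^{-1/7}\Big\},$$
with $\sup\emptyset=0$.

Suppose that a set $\hat{\mathcal A}$ of arms has been selected. Let $\hat p(n)$ be the current plug-in design on $\hat{\mathcal A}$, and let $W_n=\sum_{k\in\hat{\mathcal A}}B_k(n)$. The virtual queues are
$$Q_k(n)=W_n\hat p_k(n)-B_k(n),\qquad k\in\hat{\mathcal A}.\tag{4}$$
They sum to zero. For fixed $\hat p$, pulling arm $k$ gives $\frac12\|Q\|^2$ the first-order drift $\mu_k(\langle Q,\hat p\rangle-Q_k)$. Serving a longest queue minimizes this drift per unit cost.

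> **Algorithm 2: `LyTrack`**
>
> 1. Pull each arm $n_1$ times. Let $\mathcal A_1$ be the support of a plug-in design.
> 2. Bring each arm of $\mathcal A_1$ to $n_2$ pulls. From these arms, compute the least squares estimate $\tilde\theta$ and the inverse $\hat\Lambda$ of the optimal plug-in information matrix.
> 3. Pull each $k\notin\mathcal A_1$ until its number of pulls $n$ satisfies $\bar r_{k,n}\|\hat\Lambda a_k\|^2<\operatorname{tr}\hat\Lambda$, and then discard it. If some arm reaches $n_2$ pulls without being discarded, bring all $K$ arms to $n_2$ pulls and end this step.
> 4. Let $\hat{\mathcal A}$ be the support of a plug-in design on the arms with $n_2$ pulls. Call the current epoch $\tau$.
> 5. Bring each arm of $\hat{\mathcal A}$ to $n_3$ pulls. Then pull an arm with a longest queue (4) at each epoch until the budget is exhausted.
> 6. Output $\hat\theta=\hat J^{-1}\sum_{n\le N}a_{I_n}Y_n/\hat v_{I_n}$, where $\hat J=\sum_kT_ka_ka_k^\top/\hat v_k$ and all variance estimates take their final values.

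In the next two statements, $\nu$ is regular and the policy runs on instances $\nu^{(B)}$ whose arm laws converge weakly to those of $\nu$ as $B\to\infty$. A fixed instance is a special case.

**Proposition 2 (Regret Decomposition for `LyTrack`).** *With $\mu_k$ and $\Delta_k$ evaluated at $\nu^{(B)}$,*
$$\mathtt{REG}(B;\nu^{(B)})=\sum_{k\notin\mathcal A}\mu_k\Delta_k\,\mathbb E[T_k(\tau)]+O(\ell^{19/20}).$$
*If there is no idle arm, then $|\mathtt{REG}(B;\nu^{(B)})|=O(1)$.*

**Theorem 3 (Performance Bound for `LyTrack`).** *We have*
$$\limsup_{B\to\infty}\frac{\mathtt{REG}(B;\nu^{(B)})}{\log B}\le\Gamma(\nu).$$
*Hence `LyTrack` is consistent and attains equality in (2) at every generic instance.*

The proofs are in Appendix D.

**Remark 1.**

1. The final allocation fluctuates by order $\sqrt B$ and is correlated with the noise. Bounding this correlation by Cauchy–Schwarz would cost $\sqrt B$ in the regret. Bounded queues make the fluctuation linear in a few martingales, and the correlation then contributes only $O(1)$.
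2. A bound of order $\log B$ on the maximum queue length would not preserve the constant $\Gamma$. Lemma 5 gives an $O(1)$ bound at the stopping time itself.
3. With one active arm, the queue is zero. The result then comes from the optimistic test and the expansion of the stopped random walks.

## 6 The Scalar Case

Let $d=1$ and $a_k=1$, and let $w=\min_k\mu_kv_k$ be attained only at $k^*$. Then
$$\Gamma(\nu)=\sum_{k\ne k^*}\frac{w\,(\mu_k-w/v_k)}{\mathcal K_k}.$$
For unit costs, a pull of arm $k$ adds $(v_{k^*}/v_k)(v_k-v_{k^*})$ to the regret. The plain average pays $v_k-v_{k^*}$ per pull (Neufeld et al. 2014). Thus the result is an improvement even without random costs.

For an explicit example, take $x_0=1$ and symmetric outputs on $\{-1,0,1\}$. A centered law with variance at most $v_{k^*}$ gives $\{|Y|=1\}$ probability at most $v_{k^*}$. By data processing, $\mathcal K_k$ is the Bernoulli divergence $\mathrm{kl}(v_k,v_{k^*})$, attained at $\nu_{k^*}$. Two samplers with variances $0.1$ and $1$ therefore have $\Gamma=0.09/\log10$. The plain average pays ten times as much for the same pulls.

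## 7 Conclusion

Random costs do not prevent logarithmic regret in adaptive Monte Carlo, and the optimal constant is $\Gamma$. In the worst case, the regret has order $\sqrt{KB}$ up to a factor $\sqrt{\log B}$. These guarantees are attained by two different policies, and they assume a known budget and bounded samples. A single policy with both guarantees, and an extension to heavy-tailed samplers, remain open.

## A Preliminary Results

The positive constants $c,C$ may change from line to line and never depend on $B$.

### A.1 Results from Optimal Design

Part (a) below is the classical equivalence theorem (Pukelsheim 2006).

**Lemma 1 (Structure of Optimal Designs).**

*(a) On any spanning set of arms, the optimal matrix is unique and continuous in $r$. A design $p$ with invertible $M(p)$ is optimal if and only if*
$$r_k\|M(p)^{-1}a_k\|^2\le\operatorname{tr}M(p)^{-1}$$
*for every arm in the set. Equality then holds on the support of $p$.*

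*(b) Every vector near a regular $r$ is regular with the same active set $\mathcal A$. For these vectors, the problem on any set containing $\mathcal A$ has the same unique solution, which is a smooth function of the active rates.*

*(c) Almost every $r$ is generic.*

*Proof.* (a) The second derivative of $\operatorname{tr}M^{-1}$ in a symmetric direction $D\ne0$ is $2\operatorname{tr}(M^{-1}DM^{-1}DM^{-1})>0$, and the function diverges at singular matrices. This gives uniqueness. Continuity follows by compactness of the simplex.

The derivative in $p_k$ is $-r_k\|M(p)^{-1}a_k\|^2$, and the $p$-average of these derivatives is $-\operatorname{tr}M(p)^{-1}$. The stated inequalities are thus the first-order conditions.

(b) Suppose that $\sum_{k\in\mathcal A}u_kr_ka_ka_k^\top=0$. The inner product with $(\Lambda^*)^2$ gives $F^*\sum_ku_k=0$. So $p^*+su$ is an optimal design for small $s$, which forces $u=0$.

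The matrices $a_ka_k^\top$, $k\in\mathcal A$, are therefore linearly independent, and the Hessian in $(p_k)_{k\in\mathcal A}$ is positive definite. The implicit function theorem gives a smooth positive solution on $\mathcal A$ for nearby rates. The strict inequalities for idle arms persist, so this solution is optimal by (a). Any other optimal design has the same matrix and is supported in $\mathcal A$, so it is the same design.

(c) Choose an optimal design with minimal support $\mathcal S$. Its matrices $a_ka_k^\top$ are independent, since otherwise moving along a vector $u$ as in (b) would shrink the support. If $\mathcal A=\mathcal S$, then $r$ is regular.

Otherwise $r_k=F^*/g_k$ for some $k\notin\mathcal S$. The right side is determined by the problem on $\mathcal S$, so it is a continuous function of $(r_j)_{j\in\mathcal S}$. The irregular vectors thus lie in finitely many graphs, which are null sets. Fubini's theorem gives the claim. ∎

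### A.2 Results on Stopped Random Walks

Let $(X_{i,k},Y_{i,k})$, $i\ge1$, be the successive samples of arm $k$, drawn in advance. Define
$$\xi_k[n]=\sum_{i\le n}\big(X_{i,k}-\mu_k,\ \ Y_{i,k}-m_k,\ \ (Y_{i,k}-m_k)^2-v_k\big).$$
Put $\xi_k(n)=\xi_k[T_k(n)]$, and let $U_k(n)$ be its second coordinate. Again we omit the argument $N$.

The processes $\xi_k(n\wedge N)$ are martingales with bounded increments, and they are orthogonal for different arms. Since $N\le B/x_0+1$, optional stopping and Azuma's inequality give, for $B\ge1$,
$$\mathbb E\xi_k=0,\qquad \mathbb EB_k=\mu_k\mathbb ET_k,\qquad \mathbb P\big(\|\xi_k\|>t\sqrt B\big)\le Ce^{-ct^2}.\tag{5}$$

The next lemma uses a martingale form of the third-moment identity of Chow, Robbins and Teicher (1965).

**Lemma 2 (Third Moments).** *Suppose that $\mathbb E(T_k-t_k)^2=O(B)$ for deterministic numbers $t_k$, $k\in\mathcal A$. Then any product of three coordinates of $(\xi_k)_{k\in\mathcal A}$ has expectation $O(B)$.*

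*Proof.* Let $U,U',U''$ be the three martingales, and let brackets denote predictable covariations. The process
$$UU'U''-U\langle U',U''\rangle-U'\langle U,U''\rangle-U''\langle U,U'\rangle$$
has conditional drift $\mathbb E[\Delta U\,\Delta U'\,\Delta U''\mid\mathcal F_{n-1}]=O(1)$. Its expectation at $N$ is therefore $O(B)$. Each covariation at $N$ is a bounded constant times some $T_k$. Finally, $\mathbb E[UT_k]=\mathbb E[U(T_k-t_k)]=O(B)$ by Cauchy–Schwarz. ∎

## B Proofs of the Lower Bounds

The density of $\nu_k^h$ with respect to $\nu_k$ is proportional to $\exp(\eta_k(\langle a_k,h\rangle)y)$, where $\eta_k$ is smooth and $\eta_k'=1/v_k(\nu^h)$. Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to drawing $h\sim\pi_\varepsilon$ and running the policy on $\nu^h$. Inside $\bar{\mathbb E}$, all moments and centerings are those of $\nu^h$.

The following is a variant of the van Trees inequality (Gill and Levit 1995).

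**Lemma 3 (Information Inequality).** *Let $\Lambda_0(h)$ and $\Lambda_1(h)$ be smooth matrix functions on $[-\varepsilon,\varepsilon]^d$, and let $E$ be an event determined by the data. Put $\Lambda=\Lambda_1$ on $E$ and $\Lambda=\Lambda_0$ otherwise. Then*
$$B^2\,\bar{\mathbb E}\|\hat\theta-\theta-h\|^2\ \ge\ \bar{\mathbb E}\Big[2B\operatorname{tr}\Lambda-\sum_k\|\Lambda a_k\|^2\Big(\frac{T_k}{v_k}-\eta_k''U_k\Big)\Big]-C.\tag{6}$$
*The constant depends only on $d$, $\varepsilon$, and bounds on $\Lambda_0,\Lambda_1$ and their first derivatives.*

*Proof.* Assume that the left side is finite. Let $\varpi$ be $\pi_\varepsilon(h)$ times the likelihood ratio of the data under $\nu^h$ against $\nu$. Derivatives are taken in $h$. Direct differentiation gives
$$-\nabla^2\log\varpi=\sum_k\Big(\frac{T_k}{v_k}-\eta_k''U_k\Big)a_ka_k^\top-\nabla^2\log\pi_\varepsilon.$$

For a vector field $f$, put $\delta f=\operatorname{div}f+\langle f,\nabla\log\varpi\rangle$. Integration by parts with the data fixed gives
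$$\bar{\mathbb E}[\phi\,\delta f]=-\bar{\mathbb E}\langle\nabla\phi,f\rangle.$$
Apply this with $\phi=\delta f$, and then with $\phi=1$ and the field $(f\cdot\nabla)f$. Boundary terms vanish because $\pi_\varepsilon$ vanishes to fourth order. We obtain the Bochner-type identity
$$\bar{\mathbb E}(\delta f)^2=\bar{\mathbb E}\big[\operatorname{tr}((\nabla f)^2)-f^\top(\nabla^2\log\varpi)f\big].$$

Now let $f$ be the $i$th row of $\Lambda$ and $\phi=B(\hat\theta_i-\theta_i-h_i)$. Then $\bar{\mathbb E}[\phi\,\delta f]=B\,\bar{\mathbb E}\Lambda_{ii}$. Use $\phi^2\ge2\phi\,\delta f-(\delta f)^2$ and sum over $i$. The terms involving $\nabla f$ and $\nabla^2\log\pi_\varepsilon$ have bounded expectations. ∎

### B.1 Proof of Proposition 1

Take $\Lambda_0=\Lambda_1=\Lambda^*(\nu^h)$, which is smooth by Lemma 1(b). For each $h$, we have $\operatorname{tr}\Lambda=F^*$ and $\mathbb EU_k=0$. Moreover,
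$$\sum_k\frac{g_k}{v_k}\mathbb ET_k=\sum_k(F^*-\Delta_k)\mu_k\mathbb ET_k\le F^*(B+1)-\sum_k\mu_k\Delta_k\mathbb ET_k.$$
Substitution in (6) proves the claim. ∎

### B.2 Proof of Theorem 1(a)

We follow the change-of-measure method of Lai and Robbins (1985) and Burnetas and Katehakis (1996). The additional step is to show that a small MSE forces a needed arm to be used with probability $1-B^{-1+o(1)}$.

**(Choosing an alternative)** Fix an idle arm $k$ and $s>0$. Take a law that is feasible in Definition 4 and has divergence below $\mathcal K_k+s$. Its output variance is positive, because it dominates $\nu_k$.

Mix this law with a point mass at $(x_0,m_k)$ of small weight $t$. The divergence increases by at most $-\log(1-t)$, and the precision rate increases strictly and continuously in $t$. Since $\nu$ is generic, we obtain a regular instance $\nu'$ that differs from $\nu$ only in arm $k$, has the same $\theta$, and satisfies
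$$r(\nu_k')g_k>F^*(\nu),\qquad \mathrm{KL}(\nu_k\|\nu_k')<\mathcal K_k+s.$$

The design $p^*$ has the same value under $\nu'$, but it is no longer optimal by Lemma 1(a). For small $\varepsilon$ there is therefore $b>0$ such that, whenever $\|h\|_\infty\le\varepsilon$,
$$F^*(\nu^h)-F^*(\nu'^h)\ge2b,\qquad \mathrm{KL}(\nu_k^h\|\nu_k'^h)\le\mathcal K_k+s.\tag{7}$$
The second bound holds because the tilting densities tend uniformly to one and $\log(d\nu_k/d\nu_k')$ is $\nu_k$-integrable. We also take $\varepsilon$ small enough for consistency to apply at $\nu$ and $\nu'$.

**(The alternative requires arm $k$)** Let $E=\{T_k\le\beta B\}$, and let $q=\bar{\mathbb P}'(E)$ be its probability under the family $\nu'^h$. Apply Lemma 3 to this family, with $\Lambda_0=\Lambda^*(\nu'^h)$ and $\Lambda_1=\Lambda^*(\nu^h)$.

Off $E$, every arm $j$ satisfies $r_j\|\Lambda a_j\|^2\le\operatorname{tr}\Lambda$. On $E$, the same holds for all $j\ne k$. Hence
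$$\sum_j\|\Lambda a_j\|^2\frac{T_j}{v_j}\le\operatorname{tr}\Lambda\cdot\Big(S_N-\sum_j\xi_{j,1}\Big)+C\beta B\,\mathbf 1_E.$$
The integrand in (6) is thus at least
$$(B-1)\operatorname{tr}\Lambda-C\beta B\,\mathbf 1_E+\Big[\operatorname{tr}\Lambda\sum_j\xi_{j,1}+\sum_j\|\Lambda a_j\|^2\eta_j''U_j\Big].$$
With $\Lambda_0$ in place of $\Lambda$, the bracket has mean zero. The replacement changes it by at most $C\mathbf 1_E\sum_j\|\xi_j\|$, whose mean is at most $C\sqrt{Bq}$. Choosing $\beta$ small and using (7), we get
$$\int\mathtt{REG}(B;\nu'^h)\,\pi_\varepsilon(h)\,dh\ge bBq-C\sqrt{Bq}-C\ge\tfrac12bBq-C.$$
Consistency gives $q\le B^{-1+o(1)}$.

**(Changing the measure)** Proposition 1 and consistency at $\nu$ give $\bar{\mathbb E}T_k\le B^{o(1)}$, so $\bar{\mathbb P}(E)\to1$. The chain rule and data processing for KL yield
$$(\mathcal K_k+s)\,\bar{\mathbb E}T_k\ge\mathrm{KL}(\bar{\mathbb P}\|\bar{\mathbb P}')\ge\bar{\mathbb P}(E)\log\frac1q-\log2\ge(1-o(1))\log B.$$
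Insert this bound for each idle arm into Proposition 1. Let $B\to\infty$, then $\varepsilon\downarrow0$, and then $s\downarrow0$. ∎

### B.3 Proof of Theorem 1(b)

Take $X\equiv1$, so that $N=\lfloor B\rfloor+1$, and symmetric outputs on $\{-1,0,1\}$. In instance $0$, all variances equal $1/2$. In instance $i\ge1$, the variance of arm $i$ is lowered to $1/2-s$, where $0<s\le1/8$.

The tilted laws are smooth in $(h,s)$. For a small absolute $\varepsilon$ and $|h|\le\varepsilon$, the two tilted laws have variances at least $1/4$, variance difference at least $s/2$, and divergence at most $Cs^2$. In instance $i$, every other arm then has $\Delta_k\ge s/8$.

By Pinsker's and Jensen's inequalities, for each such $h$,
$$\frac1K\sum_{i=1}^K\mathbb E_{i,h}T_i\le\frac NK+CNs\sqrt{\frac NK}\le\frac{3N}4$$
if $s=c\sqrt{K/N}$ with $c$ small. The constant in Proposition 1 is absolute here, because $\Lambda^*$ is the smaller tilted variance. Averaging that proposition over $i$ gives average regret at least $sN/32-C$. ∎

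## C Performance Bound for `LyEst`

We prove Theorem 2. Constants depend only on $d,\gamma,x_0,v_0$. Write $\Lambda_n=Q_n/V$. Note that $\gamma\|\Lambda^*\|_{\rm op}^2\le F^*\le d\|\Lambda^*\|_{\rm op}$, so $F^*\le d^2/\gamma$.

**(Bounding the queue)** Let $a=a_{I_n}$ and $\beta=1/(V\underline v_{I_n})$. For large $B$ we have $\beta\in[1/V,1]$, and (3) reads
$$\Lambda_n=\Lambda_{n-1}(I_d-\beta aa^\top)+X_nI_d/V.$$
The selection rule gives
$$\|\Lambda_{n-1}a\|^2\ge x_0v_0\max_k\|\Lambda_{n-1}a_k\|^2\ge\kappa\|\Lambda_{n-1}\|^2,\qquad \kappa=x_0v_0\gamma/d.$$
Also, $\|\Lambda(I_d-\beta aa^\top)\|^2\le\|\Lambda\|^2-\beta\|\Lambda a\|^2$ for every $\Lambda$. Therefore
$$\|\Lambda_n\|\le\Big(1-\frac\kappa{2V}\Big)\|\Lambda_{n-1}\|+\frac{\sqrt d}V.$$
By induction, $\|\Lambda_n\|\le2\sqrt d/\kappa$ on every sample path. In particular, $\|z_n\|\le C$ and $\|Q_N\|\le C\sqrt B$.

**(Bounding the variance)** Put $\Lambda=\Lambda_{n-1}$ and drop the subscript $I_n$. Expanding the square gives
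$$\begin{aligned}\frac{\mathbb E[\|Q_n\|^2-\|Q_{n-1}\|^2\mid\mathcal F_{n-1}]}V+v\|z_n\|^2
\le{}&\mu\Big(2\operatorname{tr}\Lambda-\frac{\|\Lambda a\|^2}{\underline\mu\,\underline v}\Big)\\&+\frac{\|\Lambda a\|^2}{\underline v}\Big(\frac\mu{\underline\mu}+\frac v{\underline v}-2\Big)+\frac CV.\end{aligned}\tag{8}$$

Apply Hoeffding's inequality to $X$, $Y$ and $Y^2$. With probability $1-O(B^{-2})$, all the estimates $\hat\mu_k,\hat v_k$ are within $\mathtt{rad}_k$ of their true values at all epochs. Whenever the current estimates have this accuracy,
$$\frac{\|\Lambda a\|^2}{\underline\mu\,\underline v}\ge\max_kr_k\|\Lambda a_k\|^2\ge\operatorname{tr}(\Lambda M^*\Lambda^\top)\ge2\operatorname{tr}\Lambda-F^*.$$
The last step is $\|\Lambda(M^*)^{1/2}-(M^*)^{-1/2}\|^2\ge0$.

In that case, the right side of (8) is at most $\mu F^*+C\min\{1,\mathtt{rad}_{I_n}\}+C/V$. In all cases it is at most $C$. Moreover,
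$$\sum_{n\le N}\min\{1,\mathtt{rad}_{I_n}\}\le K+16\sqrt{KN\log B}.$$
Sum (8) up to $N$ and use $\mathbb E\sum_{n\le N}\mu_{I_n}=\mathbb ES_N\le B+1$. This yields
$$\mathbb E\sum_{n\le N}v_{I_n}\|z_n\|^2\le F^*B+C\sqrt{KB\log B}.\tag{9}$$

**(Bounding the bias)** With $\epsilon_n=Y_n-m_{I_n}$, we have
$$B(\hat\theta-\theta)=\sum_{n\le N}z_n\epsilon_n+\big(Q_N-(S_N-B)I_d\big)(\tilde\theta-\theta).\tag{10}$$
For a unit vector $u$ and large $B$,
$$\sum_{n\le N}\langle u,z_n\rangle\langle a_{I_n},u\rangle=S_N-u^\top Q_Nu\ge B/2.$$
Cauchy–Schwarz then gives $\sum_{n\le N}a_{I_n}a_{I_n}^\top\succeq cBI_d$ on every path. So $\tilde\theta$ is well defined, and
$$\mathbb E\|\tilde\theta-\theta\|^2\le CB^{-2}\,\mathbb E\Big\|\sum_{n\le N}a_{I_n}\epsilon_n\Big\|^2\le C/B.$$
The second term of (10) therefore has $L^2$ norm at most $C$. The squared $L^2$ norm of the first term is the left side of (9). The triangle inequality in $L^2$ completes the proof. ∎

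## D Performance Bounds for `LyTrack`

The policy runs on $\nu^{(B)}\to\nu$. Moments and design quantities refer to $\nu^{(B)}$ unless stated otherwise. By Lemma 1(b), they converge to those of $\nu$, and the active set is $\mathcal A$ for large $B$. All constants are uniform along the sequence.

### D.1 Preliminary Results

Define the events
$$\mathcal E_1=\big\{\|\xi_k[n]\|\le n\ell^{-1/6}\text{ for all }k\text{ and all }n\ge n_2\big\},\qquad \mathcal E=\mathcal E_1\cap\{\hat{\mathcal A}=\mathcal A\}.$$
Hoeffding's inequality gives $\mathbb P(\mathcal E_1^c)\le Ce^{-c\ell^{7/6}}$. On $\mathcal E_1$, we have $\tilde\theta-\theta=O(\ell^{-1/6})$. We also have $\hat r_k-r_k=O(\ell^{-1/6})$ whenever arm $k$ has at least $n_2$ pulls.

**Lemma 4 (Screening).** *For large $B$,*
$$\mathbb P(\mathcal E^c)\le2B^{-1}e^{-\ell^{2/3}/2}.$$
*Every idle arm satisfies $\limsup_B\mathbb E[T_k(\tau)]/\ell\le1/\mathcal K_k(\nu)$.*

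*Proof.* **(Correctness)** For $n$ independent samples from a law $\rho$ on $\mathcal G$, the empirical law $\hat\rho$ satisfies
$$\mathbb P\big(n\,\mathrm{KL}(\hat\rho\|\rho)>f\big)\le(n+1)^{|\mathcal G|}e^{-f}$$
(Cover and Thomas 2006, Theorem 11.2.1). Take $f=\ell+\ell^{2/3}$ and note that $|\mathcal G|\log(n_2+1)=o(\ell^{2/3})$. Outside an event of probability $B^{-1}e^{-\ell^{2/3}/2}$, each rounded true law meets the divergence constraint in Definition 6 for all $n\le n_2$.

On $\mathcal E_1$ it also meets the mean constraint. Thus $\bar r_{k,n}\ge r_k-o(1)$ throughout Step 3. We work on these events.

Suppose that $\mathcal A\not\subseteq\mathcal A_1$. Then no design on $\mathcal A_1$ is optimal for $\nu$. By Lemma 1(a), some $k\notin\mathcal A_1$ strictly violates the optimality inequality at the best design on $\mathcal A_1$. There are finitely many possible sets $\mathcal A_1$, so by continuity this arm is not discarded when $B$ is large. Step 3 then brings all arms to $n_2$ pulls.

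In either case, the arms with $n_2$ pulls include $\mathcal A$. Lemma 1(b) gives $\hat{\mathcal A}=\mathcal A$.

**(Number of pulls)** In this paragraph, $m_k,g_k,F^*$ and $\mathcal K_k$ refer to the limit $\nu$. Fix $\zeta\in(0,1)$ and an idle arm $k$. There are a weak neighborhood $\mathcal U_k$ of $\nu_k$ and a number $s>0$ such that $\mathrm{KL}(\rho'\|\rho)>(1-\zeta)\mathcal K_k$ whenever
$$\rho'\in\mathcal U_k,\qquad |\mathbb E_\rho Y-m_k|\le s,\qquad 1/r(\rho)\le g_k/F^*+s.$$
Otherwise, weak compactness and joint lower semicontinuity of KL would contradict the definition of $\mathcal K_k$.

Let $t_k=\lceil f/((1-\zeta)\mathcal K_k)\rceil$, which lies between $n_1$ and $n_2$ for large $B$. Suppose that $\mathcal E_1$ holds, that $\mathcal A_1=\mathcal A$, and that $\hat\nu_{k,t_k}\in\mathcal U_k$ for every idle $k$. Then
$$\bar r_{k,t_k}\le(g_k/F^*+s)^{-1},$$
so each idle arm is discarded within $t_k$ pulls.

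These conditions fail with probability $O(e^{-cn_1})$, by Hoeffding's inequality and Lemma 1(b). Here we use that $\mathcal U_k$ contains a neighborhood defined by finitely many bounded continuous functions. Hence
$$\mathbb ET_k(\tau)\le t_k+O(n_2e^{-cn_1}).$$
Divide by $\ell$, let $B\to\infty$, and let $\zeta\downarrow0$. ∎

**Lemma 5 (Queues at the Stopping Time).** *On $\mathcal E$, we have $B_k=(p_k^*+o(1))B$ for $k\in\mathcal A$. Moreover, for large $B$ and all $x\ge0$,*
$$\mathbb P\big(\mathcal E,\ \|Q(N)\|>x\big)\le Ce^{-cx}.$$

*Proof.* **(Budget shares)** On $\mathcal E$, we have $\hat p(n)=p^*+o(1)$ uniformly during tracking. A longest queue is nonnegative, so
$$B_k(n)\le\max\{n_3,\ (p_k^*+o(1))W_n+1\}.$$
If $S_n\ge B/2$, then $W_n\ge B/3$, and this bound is $(p_k^*+o(1))W_n$. Since the $B_k(n)$ sum to $W_n$, it follows that $B_k(n)=(p_k^*+o(1))W_n$. This proves the first claim. It also shows that every active arm is pulled after the total cost reaches $B/2$.

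**(Drift)** Fix $k\in\mathcal A$ and put $A_n=W_n\hat p_k(n)$. Let $G_n\in\mathcal F_n$ be the event that $\hat{\mathcal A}=\mathcal A$, that $B/2\le S_n\le B$, and that every $j\in\mathcal A$ satisfies
$$T_j(n)\ge p_j^*B/4,\qquad \|\xi_j(n)\|\le T_j(n)\ell^{-1/6}.$$
On $\mathcal E$, the event $G_n$ holds whenever $B/2\le S_n\le B$.

On $G_n$, the share $\hat p_k$ is a smooth function of the averages $\xi_j(n)/T_j(n)$. One pull changes one of these averages by $O(1/B)$, and the conditional mean of the change is $O(\ell^{-1/6}/B)$. We have
$$A_{n+1}-A_n=X_{n+1}\hat p_k(n+1)+W_n\big(\hat p_k(n+1)-\hat p_k(n)\big).$$
Taylor's theorem therefore gives, on $G_n$,
$$|A_{n+1}-A_n|\le C,\qquad \mathbb E[A_{n+1}-A_n\mid\mathcal F_n]\ge x_0p_k^*-o(1)\ge b$$
for a constant $b>0$. Let $H$ be the martingale whose increments are the centered increments of $A$ multiplied by $\mathbf 1_{G_n}$.

**(Stopping)** On $\mathcal E$, let $m+1$ be the last epoch at which arm $k$ is pulled. Then $S_m\ge B/2$ and $Q_k(m)\ge0$. Hence
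$$Q_k(N)\ge-1+A_N-A_m\ge-1+b(N-m)+H_N-H_m.$$

The index $m$ need not be a stopping time, so we compare it with
$$\sigma_j=\min\{n\ge0:S_n>B-j\},\qquad j\ge1.$$
For $j=\lfloor B-S_m\rfloor+1$, we have $0\le m-\sigma_j\le1/x_0$ and $N-m\ge j-1$. Thus
$$-Q_k(N)\le C+\sup_{j\ge1}\big(|H_N-H_{\sigma_j}|-bj\big).$$
Since $N-\sigma_j\le j/x_0+1$, Azuma's inequality bounds the probability that the supremum exceeds $x$ by
$$\sum_{j\ge1}2\exp\big(-c(x+bj)^2/j\big)\le Ce^{-cx}.$$
This controls the negative part of each queue. The queues sum to zero, so the positive parts are controlled as well. ∎

### D.2 Proof of Proposition 2

Write $\Lambda=\Lambda^*$ and $\xi=(\xi_k)_{k\in\mathcal A}$. Define
$$u(n)=\sum_{k\in\mathcal A}\frac{a_kU_k(n)}{v_k},\qquad u=u(N),\qquad R=1+\|Q(N)\|\mathbf 1_{\mathcal E}+\frac{\|\xi\|^2}B.$$
We have $R=O(B)$ on every path. By (5) and Lemma 5, every moment of $R$ is $O(1)$.

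The idle arms enter through
$$\omega=\sum_{k\notin\mathcal A}B_k(\tau),\qquad u'=\sum_{k\notin\mathcal A}\frac{a_kU_k(\tau)}{\hat v_k(\tau)},\qquad D=\sum_{k\notin\mathcal A}\frac{T_k(\tau)}{\hat v_k(\tau)}a_ka_k^\top-\omega M^*.$$
These quantities are $\mathcal F_\tau$-measurable and are $O(\ell^{5/2})$ on every path.

**(Linearizing the allocation)** Work on $\mathcal E$. For $k\in\mathcal A$ we have $T_k\ge cB$ and
$$\hat\mu_k-\mu_k=\frac{\xi_{k,1}}{T_k},\qquad \hat v_k-v_k=\frac{\xi_{k,3}}{T_k}-\Big(\frac{\xi_{k,2}}{T_k}\Big)^2.\tag{11}$$
Thus $\hat p-p^*=O(\|\xi\|/B)$. We also have $W_N=B-\omega+O(1)$ and
$$\mu_kT_k=W_N\hat p_k-Q_k(N)-\xi_{k,1}.$$
Since $\|\xi\|$, $\|Q(N)\|$ and $\omega$ are all $O(\sqrt{BR})$, we obtain
$$T_k=Bp_k^*/\mu_k+O(\sqrt{BR}).\tag{12}$$

Insert (12) into (11). Every smooth function of the active estimates then equals its true value, plus a deterministic linear function of $\xi/B$, plus $O(R/B)$.

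For active arms, $T_k/\hat v_k=B_k\hat r_k=(W_N\hat p_k-Q_k(N))\hat r_k$. Consequently,
$$\hat J=BM^*+L(\xi)+D+O(R),$$
where $L$ is a deterministic linear map with bounded coefficients. By Lemma 5, $\hat J/B=M^*+o(1)$ on $\mathcal E$. Inversion gives
$$B\hat J^{-1}=\Lambda-\frac{\Lambda(L(\xi)+D)\Lambda}B+O(R/B).$$
Similarly,
$$\sum_k\frac{a_kU_k}{\hat v_k}=u+u'+\frac{q_0(\xi)}B+O\big(R^{3/2}/\sqrt B\big),$$
where $q_0$ is a deterministic homogeneous quadratic map with bounded coefficients.

Multiply the last two displays. For another such quadratic map $q$,
$$B(\hat\theta-\theta)=\Lambda(u+u')+\frac{q(\xi)}B-\frac{\Lambda D\Lambda u}B+O\Big(\sqrt{R/B}\,(R+\|u'\|)\Big).$$
Here $\|u\|=O(\sqrt{BR})$, and each of the last three terms is $O(R)$. Squaring gives, on $\mathcal E$,
$$B^2\|\hat\theta-\theta\|^2=Z+O(R^2+R\|u'\|),\tag{13}$$
where
$$Z=\|\Lambda(u+u')\|^2+\frac2B\langle\Lambda u,q(\xi)\rangle-\frac2B\langle\Lambda u,\Lambda D\Lambda u\rangle.$$

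**(The failure event)** The set $\hat{\mathcal A}$ always spans, and each of its arms has at least $n_3$ pulls. Hence $\hat J\succeq(cB/\ell)I_d$ and
$$B\|\hat\theta-\theta\|\le C\ell^2\sum_k|U_k|$$
on every path. If $\max_k\|\xi_k\|\le\ell\sqrt B$, both $B^2\|\hat\theta-\theta\|^2$ and $|Z|$ are at most $B\ell^{O(1)}$. The opposite case has probability $O(e^{-c\ell^2})$, and both quantities are always polynomially bounded in $B$. By Lemma 4, their expectations over $\mathcal E^c$ are $o(1)$.

Lemma 4 and (12) also give
$$\mathbb E(T_k-Bp_k^*/\mu_k)^2=O(B),\qquad k\in\mathcal A.\tag{14}$$

**(The idle weights)** Let $u''=\sum_{k\notin\mathcal A}a_kU_k(\tau)/v_k$. With probability $1-O(n_2e^{-c\ell^{1/5}})$, we have $\|\xi_k[n]\|\le\ell^{1/10}\sqrt n$ for all $k$ and all $n\le n_2$. Since $T_k(\tau)\ge n_1$, on that event
$$\Big|\frac1{\hat v_k(\tau)}-\frac1{v_k}\Big|\le\frac{C\ell^{1/10}}{\sqrt{T_k(\tau)}}.$$
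All the quantities involved are at most $\ell^{O(1)}$ on every path. Therefore
$$\mathbb E\|u'-u''\|^2=O(\ell^{2/5}),\qquad \mathbb E\Big|\frac{T_k(\tau)}{\hat v_k(\tau)}-\frac{T_k(\tau)}{v_k}\Big|=O(\ell^{17/20}).\tag{15}$$

Since $\tau\le Kn_2$, both $u(\tau)$ and $u''$ have $L^2$ norm $O(\ell^{3/4})$. The remainder in (13) thus has expectation $O(\ell^{3/4})$.

**(The three terms of $Z$)** Put
$$P=\sum_{k\notin\mathcal A}\frac{g_k}{v_k}\mathbb ET_k(\tau).$$

*First term.* Orthogonality of the arm martingales and the identity $g_k/v_k=F^*\mu_k$ on $\mathcal A$ give
$$\mathbb E\|\Lambda(u+u'')\|^2=F^*\sum_{k\in\mathcal A}\mathbb EB_k+P=F^*(B-\mathbb E\omega)+P+O(1).$$
The last step uses $B\,\mathbb P(\mathcal E^c)=o(1)$.

The difference $u'-u''$ is $\mathcal F_\tau$-measurable, and $\mathbb E[u\mid\mathcal F_\tau]=u(\tau)$. Replacing $u''$ by $u'$ therefore changes the expectation by
$$2\,\mathbb E\langle\Lambda(u(\tau)+u''),\Lambda(u'-u'')\rangle+\mathbb E\|\Lambda(u'-u'')\|^2=O(\ell^{3/4+1/5}).$$

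*Second term.* This is a homogeneous cubic polynomial in $\xi$, divided by $B$. Its expectation is $O(1)$ by (14) and Lemma 2.

*Third term.* Let $J(n)=\sum_{k\in\mathcal A}T_k(n)a_ka_k^\top/v_k$. The process $u(n)u(n)^\top-J(n)$ is a martingale, and it is $O(\ell^3)$ at $\tau$. Also, $\mathbb E\|J(N)-BM^*\|=O(\sqrt B)$ by (14). Conditioning on $\mathcal F_\tau$ and using (15), we find
$$\begin{aligned}\frac1B\mathbb E\langle\Lambda u,\Lambda D\Lambda u\rangle&=\frac1B\mathbb E\operatorname{tr}\big(\Lambda^2D\Lambda J(N)\big)+o(1)\\&=\mathbb E\operatorname{tr}(\Lambda^2D)+o(1)\\&=P-F^*\mathbb E\omega+O(\ell^{17/20}).\end{aligned}$$

Combining the three terms gives
$$B^2\,\mathbb E\|\hat\theta-\theta\|^2=F^*B+F^*\mathbb E\omega-P+O(\ell^{19/20}).$$
Optional stopping at $\tau$ gives $\mathbb E\omega=\sum_{k\notin\mathcal A}\mu_k\mathbb ET_k(\tau)$. Hence
$$F^*\mathbb E\omega-P=\sum_{k\notin\mathcal A}\mu_k(F^*-r_kg_k)\,\mathbb ET_k(\tau),$$
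which proves the decomposition.

If there is no idle arm, then $\omega$, $u'$, $u''$, $D$ and $P$ vanish, and every error term above is $O(1)$. ∎

### D.3 Proof of Theorem 3

Proposition 2 and Lemma 4 give the bound along every sequence $\nu^{(B)}\to\nu$. This implies
$$\lim_{\varepsilon\downarrow0}\ \limsup_{B\to\infty}\ \sup_{\|h\|_\infty\le\varepsilon}\frac{\mathtt{REG}(B;\nu^h)}{\log B}\le\Gamma(\nu).$$
Indeed, a failure would produce $B_j\to\infty$ and $h_j\to0$ that violate the bound for the sequence $\nu^{h_j}$.

The regret is therefore $O(\log B)$ uniformly over small tilts of each regular instance, so `LyTrack` is consistent. Theorem 1(a) gives equality in (2) at every generic instance. ∎
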